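# From Tests of Conditional Predictive Ability to Gains from Forecast Rotation under Serial Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what a rejection in a test of conditional predictive ability is worth to a forecaster who rotates between two forecasts. The loss differential is stationary and weakly predictable, with four bounded conditional moments and conditional variance at least one. The test is arbitrary, provided it is valid under the martingale null at a level $\alpha\to0$. Suppose that the predictable component lies in a convex model and that the marginal law of the instruments is known. Suppose also that the instruments are serially independent or that sample norms on the model do not materially exceed population norms. Then a rejection based on $T$ observations yields a rotation rule, estimated from slightly more than $T$ observations, that asymptotically earns the smallest gain available to an oracle who knows a signal of size $\sqrt{2\log(1/\alpha)/T}$. The constant is sharp. For linear monitoring, a corresponding bound holds in expectation when the law of the instruments is unknown, under conditions on their dispersion, memory and number. Serial dependence limits the result. With far more Gaussian instruments than observations and occasional one-period reporting delays, a consistent test can exist although no rule guarantees a gain of order $T^{-1/2}$.

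Keywords: Conditional predictive ability; real time monitoring; many weak instruments

JEL classifications: C53, C12, C32

## 1 Introduction

A forecaster who holds two forecasts of the same variable can ask whether their relative accuracy is predictable, and whether anything is gained by acting on that predictability. Diebold and Mariano (1995) and West (1996) developed tests of average accuracy. Giacomini and White (2006) introduced tests that condition on instruments and suggested following a rejection with a rule that picks the forecast expected to do better. Zhu and Timmermann (2021) call this dynamic rotation. For one given instrument, they provide sufficient conditions under which it beats both forecasts, and they argue informally that a preliminary test may be unnecessary.

It is not clear, however, that an answer to the first question says much about the second. A test need only establish that some pattern exists, whereas a rule must say which forecast to use today. With many candidate instruments, tests succeed at signal strengths at which the pattern cannot be estimated consistently (Ingster and Suslina (2003), Donoho and Jin (2004)). Regret bounds for estimated decision rules, such as those of Kitagawa and Tetenov (2018), are then larger than the gain at stake. In-sample evidence also often fails to survive out of sample (Inoue and Kilian (2005), Welch and Goyal (2008)).

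This paper gives the rate at which evidence converts into gains. Consider any test that is valid under the martingale null and uses $T$ observations at a level $\alpha\to0$. With unit noise variance, the weakest *known* signal that such a test can detect has size about
$$\lambda=\sqrt{2\log(1/\alpha)/T}.$$
We show that a rejection is worth as much as knowing a signal of this size, however much searching the test involved. There are three main results, all for stationary and weakly predictable loss differentials with four conditional moments.

First, the conversion holds with probability tending to one in any convex model for the predictable component, linear or not, when the marginal law of the instruments is known. Serially dependent instruments must satisfy a one-sided bound on sample norms, while serially independent ones need no complexity restriction. Second, for linear monitoring it holds in expectation when the law of the instruments is unknown. Here the instruments must be sufficiently dispersed, and their number times their memory must be below $T$ by logarithmic factors. Third, the conversion can fail under serial dependence. In a Gaussian design with $d$ instruments that are occasionally reported one period late, it holds when $d/T\to0$ and fails, for a suitable delay probability, when $d/T\to\infty$.

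Several earlier results connect testing and prediction. The hybrid argument of Yao (1982) turns any test of randomness into a next-step predictor, but with an advantage of order $1/T$, which is too small to cover the cost of learning which forecast is better on average. The link between tests and betting goes back to Ville (1939); see Ramdas et al. (2020) and Koning and van Meer (2025). Our first step uses this idea. Bets, however, can be concentrated on a few dates, while a rotation rule has a fixed stake, and closing this gap is the subject of the paper. Hansen and Timmermann (2015) show that a particular out-of-sample statistic is equivalent to a difference of Wald statistics. Harvey and Liu (2015) propose, as a heuristic, reading an adjusted $p$-value as an attainable Sharpe ratio, and Paulsen and Söhl (2017) derive an unbiased estimate of the out-of-sample Sharpe ratio of a particular rule in a Gaussian model. Our results cover arbitrary valid tests, binary decisions and dependent, non-Gaussian data.

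Section 2 describes the environment. Sections 3 and 4 treat known and unknown instrument laws, Section 5 gives the impossibility result, and Section 6 concludes. Proofs are in the appendices.

## 2 Monitoring Environment

### 2.1 Relative Forecasting Performance

Let $\Delta_{t+1}$ be the loss of forecast 1 minus the loss of forecast 2, and let $Z_t$ be an instrument with values in a Polish space. The pair $(\Delta_t,Z_t)$ is observed at time $t$ and is measurable with respect to a filtration $\mathcal G_t$. Write
$$\Delta_{t+1}=\mu_t+u_{t+1},\qquad \mu_t=\mathbb E[\Delta_{t+1}\mid\mathcal G_t]=\theta_0+f(Z_t)+\omega_t. \tag{2.1}$$
The constant $\theta_0$ and the function $f$ are unknown, and $\omega_t$ is a small specification error. For each $T$, the law $P$ of the data belongs to a family $\mathcal P_T$. We write $\|\cdot\|_r$ for the $L^r$ norm and $x_+=\max\{x,0\}$.

**Assumption 1.** *The laws in $\mathcal P_T$ of any finite stretch of data are dominated by a $\sigma$-finite measure. There are a constant $K\ge1$, sequences $\delta_T\to0$ and $r=r_T\ge4$, and closed intervals $\Theta_0=\Theta_{0,T}$ such that, for every $P\in\mathcal P_T$ and every $t$:*

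*(i) $(\Delta_t,Z_t)$ is strictly stationary and $\theta_0\in\Theta_0$.*

*(ii) $\mathbb E[u_{t+1}^2\mid\mathcal G_t]\ge1$ and $\mathbb E[u_{t+1}^4\mid\mathcal G_t]\le K$.*

*(iii) $\|\omega_t\|_2\le KT^{-1/2}$, and $\|\sum_{s=1}^jf(Z_s)\|_2\le KT^{1/2}$ for all $j\le T$.*

*(iv) $|\theta_0|+\|f(Z_t)\|_r+\|\omega_t\|_r\le\delta_TT^{-1/r}$.*

Part (ii) fixes the units. If the lower bound on the conditional variance is $\sigma^2$, all gains below are multiplied by $\sigma$. Part (iv) says that the predictable component is small relative to the noise. For sub-Gaussian signals, taking $r=\log T$ shows that a size of $o(1/\sqrt{\log T})$ suffices.

The conditions are placed directly on the loss differential, so the loss function and the origin of the forecasts are otherwise unrestricted. Unlike Zhu and Timmermann (2021), we do not model the estimation of the underlying forecasts separately.

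### 2.2 Tests

**Definition 1.** A test $D\in\{0,1\}$ based on $(Z_t,\Delta_{t+1})_{t=0}^{T-1}$ has *level $\alpha$* if it equals one with probability at most $\alpha$ under every law with the following property. For some $c\in\Theta_0$ and every $t$, conditional on $(Z_0,\Delta_1,\dots,\Delta_t,Z_t)$, the variable $\Delta_{t+1}-c$ has mean zero, second moment at least $1/2$ and fourth moment at most $2K$.

With $\Theta_0=\{0\}$ this is the null of Giacomini and White (2006), with moment bounds added. With $\Theta_0=\mathbb R$ it is the null that expected relative performance is constant. The null leaves the instrument process unrestricted, so a test whose size depends on a particular law for the instruments is not covered.

Throughout, $D$ has level $\alpha=\alpha_T\to0$ with $\alpha\ge e^{-T/2}$, and
$$\zeta=\sqrt{2\log(1/\alpha)},\qquad \lambda=\zeta/\sqrt T. \tag{2.2}$$
To first order, $\zeta$ is the standard normal critical value at level $\alpha$.

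### 2.3 Rotation Rules

A *rotation map* $h$ uses forecast 2 with probability $h(Z_t)\in[0,1]$. Its gain over the forecast that is better on average is
$$\Gamma_P(h)=\mathbb E_P[h(Z_t)\Delta_{t+1}]-(\mathbb E_P\Delta_{t+1})_+. \tag{2.3}$$
A positive gain means that $h$ beats both forecasts.

A *rolling rule* with window $m$ sets the probability $h_t$ as a fixed function of $(\Delta_s,Z_s)_{s=t-m+1}^t$. Its expected gain is (2.3) with $h_t$ in place of $h(Z_t)$.

We fix $\varepsilon\in(0,1)$ and set $n=\lceil\varepsilon T\rceil$. The *estimation sample* $(\Delta_t,Z_t)_{t=-n+1}^T$ consists of the data used by the test and a short preliminary block. Rules may depend on $\mathcal P_T$ and on the test, but not on $P$.

## 3 Convex Monitoring Models

### 3.1 Gains from a Rejection

**Assumption 2.** *Under every $P\in\mathcal P_T$, $Z_t$ has the same law $\nu=\nu_T$, and $f$ belongs to a convex set $\mathcal M=\mathcal M_T$ of mean-zero functions in $L^2(\nu)$ that contains zero. With $\|\cdot\|$ the $L^2(\nu)$ norm, one of the following holds for all $P\in\mathcal P_T$:*

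*(a) On an event of probability at least $1-\delta_T$,*
$$\sum_{t=0}^{T-1}g(Z_t)^2\le(1+\delta_T)T\|g\|^2+\delta_T\zeta^2\quad\text{for all }g\in\mathcal M.$$

*(b) $Z_t$ is independent of $\Delta_t$ and all earlier observations, taken jointly.*

Under (a), the dynamics of the instruments may be unknown and may involve feedback from past losses. Under (b), $\mathcal M$ may be arbitrarily large. Neither case requires that $f$ be consistently estimable.

An oracle who knows that the conditional mean is $c+g(Z_t)$ gains $\int(c+g)_+d\nu-c_+$. The smallest such gain among signals of size at least $x$ is
$$V(c,x)=\inf\Big\{\int(c+g)_+\,d\nu-c_+:\ g\in\mathcal M,\ \|g\|\ge x\Big\}. \tag{3.1}$$
We use the conventions $\inf\emptyset=\infty$ and $0\cdot\infty=0$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $k_T\to\infty$ arbitrarily slowly. There is a rotation map $\hat h$, computed from the estimation sample and an independent randomization, such that*
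$$\inf_{P\in\mathcal P_T}P\Big(\Gamma_P(\hat h)\ \ge\ D\cdot V\big(\theta_0,(1-\varepsilon)\lambda\big)-k_TT^{-1/2}\Big)\to1 .$$

When the test rejects, the rule earns the oracle gain (3.1). When it does not, the rule does almost as well as the better forecast. The remainder is essentially the cost of estimating one mean, and there is no further charge for the complexity of $\mathcal M$.

The next result shows that $1-\varepsilon$ cannot be replaced by a constant above one.

**Proposition 2.** *Let $g\in\mathcal M$ and $c\in\mathbb R$ satisfy $\|g\|=(1+\varepsilon)\lambda$ and $T(c^4+\int g^4d\nu)\to0$. Let $Z_t$ be i.i.d. with law $\nu$, and let $\Delta_{t+1}=c+g(Z_t)+u_{t+1}$, where the $u_t$ are independent random signs. This single law satisfies Assumptions 1 and 2 with $\Theta_0=\{c\}$, and some test of level $\alpha$ has power tending to one against it. No rule gains more than $\int(c+g)_+d\nu-c_+$.*

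Shrinking $g$ toward zero cannot raise the oracle gain, so the infimum in (3.1) may be taken over $\|g\|=x$. Hence, whenever near-minimizers satisfy the fourth-moment condition, the guaranteed value of a rejection lies between $V(\theta_0,(1-\varepsilon)\lambda)$ and $V(\theta_0,(1+\varepsilon)\lambda)$, up to the remainder.

### 3.2 Determinants of the Gain

Let $\nu=N(0,I_d)$ and let $\mathcal M$ consist of all linear functions. Condition (a) then holds if the largest eigenvalue of $T^{-1}\sum Z_tZ_t'$ is at most $1+o_P(1)$, uniformly over $\mathcal P_T$. With $\phi$ and $\Phi$ the standard normal density and distribution function,
$$V(\theta_0,\lambda)=\lambda\,[\phi(\varrho)-\varrho\,\Phi(-\varrho)],\qquad \varrho=\sqrt T|\theta_0|/\zeta. \tag{3.2}$$
The ratio $\varrho$ compares the evidence that one forecast is better on average with the critical value of the test. The term in brackets is 0.40, 0.083 and 0.008 at $\varrho=0$, 1 and 2. This quantifies the observation of Zhu and Timmermann (2021) that rotation helps only when neither forecast is too dominant.

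The same formula covers sparse models with $d\gg T$. Restrict the coefficients to an $\ell_1$ ball of radius $L\ge\lambda$, and suppose that the largest entry of $T^{-1}\sum Z_tZ_t'-I$ is $O_P(\sqrt{\log d/T})$ in absolute value. Then (a) holds if $L^2\sqrt{T\log d}=o(\zeta^2)$.

In nonlinear models a rejection can be worth less. For 1-Lipschitz functions of a uniform instrument on $[0,1]$, we have $\|g\|^2\le\|g\|_\infty\|g\|_1\le C\|g\|_1^{3/2}$. A pair of narrow tents attains this order, so $V(0,\lambda)$ is of order $\lambda^{4/3}$ for small $\lambda$.

### 3.3 In-Sample and Out-of-Sample Evidence

Evaluate a map $\hat h$ over the $T$ dates $t=T+n,\dots,2T+n-1$. Its scaled loss reductions relative to the two forecasts are
$$S_1=T^{-1/2}\sum_t\hat h(Z_t)\Delta_{t+1},\qquad S_2=T^{-1/2}\sum_t(\hat h(Z_t)-1)\Delta_{t+1}.$$

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\Theta_0\subset[-KT^{-1/2},KT^{-1/2}]$. Suppose that $\|g\|_1\ge\ell\|g\|$ on $\mathcal M$ for a constant $\ell>0$, and that the $\beta$-mixing coefficients of $(\Delta_t,Z_t)$ satisfy $\sum_j\beta(j)^{1/2}\le K$. With all limits uniform over $\mathcal P_T$:*

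*(1) If the power of $D$ tends to one, then $\min\{S_1,S_2\}\to\infty$ in probability for some $\hat h$ computed from the estimation sample.*

*(2) If such an $\hat h$ exists, then some possibly randomized test based on the combined sample has level tending to zero and power tending to one.*

Under these conditions, predictability can be detected if and only if rotation can beat both forecasts significantly out of sample, up to a constant factor in the sample size.

## 4 Unknown Instrument Laws

We now drop the requirement that $\nu$ be known, which matters when the instruments include lagged loss differentials. The difficulty is that the part of $f$ that has not been learned can be much larger than $\lambda$. If the law of the instruments varies with $f$, this part can offset the part that has been learned.

Let $f(z)=\theta'z$ with $z\in\mathbb R^d$, and write $|\cdot|$ for the Euclidean norm. Fix a symmetric, nondegenerate random variable $\xi$ with $\mathbb E\xi^2\le1$, and define
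$$\psi(c,x)=\mathbb E(x\xi-|c|)_+ .$$
This is the oracle gain from one instrument distributed as $\xi$, with intercept $c$ and slope $x\ge0$.

**Assumption 3.** *There are integers $b=b_T\ge1$ and numbers $R=R_T\ge1$ with $bR^2\log^2T\le\delta_TT$ such that, for every $P\in\mathcal P_T$ and every $t$:*

*(i) $\mathbb E[|Z_t|\mathbf 1\{|Z_t|>R\}]\le1/T$. With probability at least $1-\delta_T$, the largest eigenvalue of $\sum_{s=0}^{T-1}Z_sZ_s'$ is at most $(1+\delta_T)T$.*

*(ii) Outside an event in $\mathcal G_{t-b}$ of probability at most $1/T$,*
$$\mathbb E[(v'Z_t-c)_+\mid\mathcal G_{t-b}]\ge\psi(c,|v|)-\delta_T|v|\quad\text{for all }v\in\mathbb R^d,\ c\ge0.$$

*(iii) $|\theta|\le1$ and $\|\mathbb E[\theta'Z_t\mid\mathcal G_{t-b}]\|_1\le KT^{-1/2}$.*

Here $b$ measures the memory of the instruments, and $R^2$ is typically of order $d+\log T$. Part (ii) says that every standardized linear combination of the instruments, viewed from $b$ periods earlier, is at least as dispersed as $\xi$. One can take $\xi\sim N(0,1)$ when the conditional law is close to $N(0,I_d)$. If $Z_t$ has conditional mean zero and $\mathbb E[|v'Z_t|\mid\mathcal G_{t-b}]\ge\ell|v|$ for some $\ell\le1$, one can take $\xi=\pm\ell/2$.

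**Proposition 3.** *Let $f(z)=\theta'z$ and let Assumptions 1 and 3 hold. For all large $T$, there is a rolling rule with window $T+2n$ such that, for every $P\in\mathcal P_T$,*
$$\mathbb E_P[h_t\Delta_{t+1}]-(\mathbb E_P\Delta_{t+1})_+\ \ge\ P(D=1)\,\psi(\theta_0,\lambda)-\varepsilon\lambda .$$

Up to $\varepsilon\lambda$, the expected gain is at least the power of the test times the oracle gain. Where the test has no power, the rule loses at most $\varepsilon\lambda$ relative to the better forecast. For Gaussian instruments $\psi$ equals (3.2), and Proposition 2 shows that the constant is sharp when $\zeta^4=o(T)$.

## 5 Limits under Serial Dependence

Let $x_t\sim N(0,I_d)$, $s_t\sim\text{Bernoulli}(q)$ and $u_t\sim N(0,1)$ be mutually independent i.i.d. sequences, and set
$$Z_t=x_{t-s_t},\qquad \Delta_{t+1}=\theta'Z_t+u_{t+1}. \tag{5.1}$$
With probability $q$ the instruments are one period out of date. They are exogenous, their law is known, and the monitoring regression is correctly specified. Let $\mathcal M$ consist of all linear functions.

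**Proposition 4.** *Consider the design (5.1).*

*(1) If $q=0$, Assumption 2 holds for every $d$. If $d/T\to0$, it holds for every $q$.*

*(2) If $d/T\to\infty$, there are $q_T\to0$ and sets $\Theta_T$ of slope vectors, satisfying Assumption 1 with $\Theta_0=\mathbb R$, for which some test has level tending to zero and power tending to one uniformly on $\Theta_T$. Nevertheless, for any $m=O(T)$, every rolling rule with window $m$ and every map $\hat h$ computed from $m$ consecutive observations satisfy*
$$\inf_{\theta\in\Theta_T}\mathbb E_\theta[h_t\Delta_{t+1}]\le o(T^{-1/2}),\qquad \inf_{\theta\in\Theta_T}\mathbb E_\theta|\Gamma_\theta(\hat h)|=o(T^{-1/2}).$$

The test in part (2) uses only the dates on which the instruments repeat. On those dates the previous loss differential predicts the next one. They are frequent enough to establish predictability but too rare to matter for average loss, and they reveal little about the direction of $\theta$. A vanishing amount of serial dependence therefore changes the answer, with the transition at $d$ of order $T$.

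## 6 Conclusion

Under the stated conditions, a valid rejection at level $\alpha$ is worth as much to a rotating forecaster as knowledge of the least valuable signal of size $\sqrt{2\log(1/\alpha)/T}$. The adjustment for data mining built into the test already covers the cost of estimation. With serially dependent instruments, some limit on the richness of the monitoring model is necessary.

Our rules are obtained from a minimax argument, and we do not claim that they are easy to compute or that least squares monitoring attains the bounds. The results are asymptotic and take the monitoring relation to be stable over time.

## Appendix A Technical results

Throughout the appendices, a *mixture* $\mathbb P$ is obtained by drawing an index $J$ from a finitely supported prior and then drawing the data from $P_J\in\mathcal P_T$. Under $\mathbb P$, the parameters $\theta_0$ and $f=f_J$ are random. Let
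$$\mathcal F_t=\sigma\big((\Delta_s,Z_s):-n<s\le t\big),\qquad m_t=\mathbb E[\Delta_{t+1}\mid\mathcal F_t].$$
Order symbols are uniform over mixtures, and $C$ denotes constants that depend on neither $T$ nor the mixture. Unmarked sums run over $t=0,\dots,T-1$.

Let $a$ be the point of $\Theta_0$ nearest to $n^{-1}\sum_{t=-n+1}^0\Delta_t$. By Assumption 1(i)–(iii),
$$\|a-\theta_0\|_2\le CT^{-1/2}. \tag{A.1}$$

**Lemma 1.** *Let $\mathcal H$ be a compact convex subset of a Hausdorff topological vector space, and let $\{U_i\}$ be any collection of real, affine, upper semicontinuous functions on $\mathcal H$. Suppose that every finite convex combination of the $U_i$ is nonnegative at some point. Then there is $h\in\mathcal H$ with $U_i(h)\ge0$ for all $i$.*

*Proof.* For a finite collection this is the minimax theorem of Sion (1958). The closed sets $\{U_i\ge0\}$ therefore have the finite intersection property, and $\mathcal H$ is compact. □

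The next lemma extracts from a rejection a sequence of weights that is aligned with the true signal.

**Lemma 2.** *Let Assumption 1 hold and fix $\gamma\in(0,1)$. For large $T$ and every mixture, there are $\mathcal F_t$-measurable weights $w_t$ with $|w_t|\le1$ and $\sum w_t^2\le\zeta^2$ such that*
$$\Big\|\sum w_tf(Z_t)-\sum w_t^2\Big\|_2\le C\zeta, \tag{A.2}$$
$$\mathbb P\Big(D=1,\ \sum w_t^2<(1-\gamma)\zeta^2\Big)=o(1). \tag{A.3}$$

*Proof.* **Step 1: define the weights.** Put $\eta=\delta_T^{1/2}+T^{-1/4}$ and
$$E_t=\{\mathbb E[(\mu_t-a)^4\mid\mathcal F_t]>\eta^4\}.$$
By Jensen's and Markov's inequalities, (A.1) and Assumption 1(iv),
$$\mathbb P\Big(\bigcup_{t=0}^{T-1}E_t\Big)\le\mathbb P(|a|>\eta/2)+\sum\frac{\mathbb E|\mu_t|^r}{(\eta/2)^r}\le o(1)+(2\delta_T/\eta)^r=o(1). \tag{A.4}$$
Let $\tau$ be the first $t\in\{0,\dots,T-1\}$ at which $E_t$ occurs or $\sum_{s=0}^t(m_s-a)^2>(1-\gamma/2)\zeta^2$. Set $\tau=T$ if there is no such date. Define
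$$w_t=(m_t-a)\mathbf 1\{t<\tau\}.$$
Then $|w_t|\le\eta$ and $\sum w_t^2\le(1-\gamma/2)\zeta^2$.

Let $X_{t+1}=\Delta_{t+1}-m_t=u_{t+1}+(\mu_t-m_t)$. The two terms are conditionally orthogonal, so on $\{t<\tau\}$,
$$\mathbb E[X_{t+1}^2\mid\mathcal F_t]\ge1,\qquad \mathbb E[X_{t+1}^4\mid\mathcal F_t]\le(K^{1/4}+2\eta)^4. \tag{A.5}$$

**Step 2: prove (A.2).** By (2.1),
$$\sum w_tf(Z_t)-\sum w_t^2=\sum w_tX_{t+1}-\sum w_tu_{t+1}-\sum w_t(\theta_0-a+\omega_t).$$
The first sum is a martingale for $\mathcal F_t$, and the second is a martingale under each $P_J$. Both have $L^2$ norm at most $C\zeta$, by (A.5) and Assumption 1(ii). The third is at most $\zeta[\sum(\theta_0-a+\omega_t)^2]^{1/2}$ in absolute value. Its $L^2$ norm is at most $C\zeta$ by (A.1) and Assumption 1(iii).

**Step 3: construct a null law.** Let $\bar X_{t+1}$ be $X_{t+1}$ clipped to $[-\eta^{-1/2},\eta^{-1/2}]$. On $\{t<\tau\}$, put
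$$\kappa_t=\mathbb E[X_{t+1}\bar X_{t+1}\mid\mathcal F_t],\qquad e_t=\frac{w_t}{\kappa_t}\big(\bar X_{t+1}-\mathbb E[\bar X_{t+1}\mid\mathcal F_t]\big),$$
and put $e_t=0$ otherwise. Since $X\bar X\ge X^2-\eta X^4$, (A.5) gives $\kappa_t\ge1-C\eta$. Since also $\bar X^2\le X\bar X$, for large $T$ we have
$$|e_t|\le3\eta^{1/2},\qquad \mathbb E[e_t\mid\mathcal F_t]=0,\qquad \mathbb E[e_t\Delta_{t+1}\mid\mathcal F_t]=w_t,\qquad \mathbb E[e_t^2\mid\mathcal F_t]\le\frac{w_t^2}{1-C\eta}. \tag{A.6}$$

Define a law $\mathbb Q$ for the estimation sample sequentially. It agrees with $\mathbb P$ on $\mathcal F_0$. If $t<\tau$, it draws $(\Delta_{t+1},Z_{t+1})$ from the conditional law under $\mathbb P$, reweighted by $1-e_t$. If $t\ge\tau$, it sets $\Delta_{t+1}=a\pm1$ with equal probabilities and $Z_{t+1}=Z_t$.

By (A.5) and (A.6), under $\mathbb Q$ the variable $\Delta_{t+1}-a$ has conditional mean zero and, for large $T$, conditional second moment at least $1/2$ and fourth moment at most $2K$. Given $\mathcal F_0$, $\mathbb Q$ is thus a null law with $c=a$. Hence $\mathbb Q(D=1)\le\alpha=e^{-\zeta^2/2}$.

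**Step 4: prove (A.3).** On $\{\tau=T\}$ we have $d\mathbb P/d\mathbb Q=W$, where $W=\prod(1-e_t)^{-1}$. Moreover,
$$\log W\le\sum e_t+(\tfrac12+3\eta^{1/2})\sum e_t^2 .$$
By (A.6), the martingales $\sum e_t$ and $\sum(e_t^2-\mathbb E[e_t^2\mid\mathcal F_t])$ have variances at most $C\zeta^2$ under $\mathbb P$. Since $\zeta\to\infty$, it follows that
$$\log W\le(1-\gamma/2)\zeta^2/2+o_{\mathbb P}(\zeta^2).$$
With $y=(1-\gamma/4)\zeta^2/2$, we obtain
$$\mathbb P(D=1,\tau=T)\le e^y\,\mathbb Q(D=1)+\mathbb P(\log W>y)\le e^{-\gamma\zeta^2/8}+o(1)=o(1).$$
If $\tau<T$ and no $E_t$ occurs, then $\sum w_t^2\ge(1-\gamma/2)\zeta^2-\eta^2\ge(1-\gamma)\zeta^2$. Together with (A.4), this proves (A.3). □

The last lemma shows that a bounded martingale cannot keep moving by a fixed fraction of its own size.

**Lemma 3.** *Let $T\ge4$, $T^{-1/2}\le\lambda\le1$ and $0<x\le1$. Let $M_0,\dots,M_N$ be an $\mathbb R^d$-valued martingale with $|M_k|\le1$. If $Nx^2>30\log^2T$, then for some $k<N$,*
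$$\mathbb E|M_{k+1}-M_k|\le x\,(\mathbb E|M_k|+\lambda).$$

*Proof.* Theorem 1 of Ricard and Xu (2016) gives, for $1<p\le2$, any real $Y\in L^p$ and any conditional expectation $\mathcal E$,
$$\|Y\|_p^2\ge\|\mathcal EY\|_p^2+(p-1)\|Y-\mathcal EY\|_p^2 .$$
This extends to vectors. Apply it to $Y'G$, where $G$ is an independent standard normal vector included in the conditioning $\sigma$-field, and note that $\|Y'G\|_p$ is a fixed multiple of $\|Y\|_p$.

Take $p=1+1/\log T$ and $Y_k=(M_k,\lambda)$, so that $T^{-1/2}\le|Y_k|\le2$. Then
$$\|Y_k\|_p\le\mathbb E|Y_k|\,(2/\mathbb E|Y_k|)^{1-1/p}\le e\,\mathbb E|Y_k|\le e\,(\mathbb E|M_k|+\lambda).$$
If the conclusion fails, then $\|Y_{k+1}-Y_k\|_p\ge(x/e)\|Y_k\|_p$ for every $k<N$. Iterating the inequality gives
$$T^2\ge4T\ge\frac{\|Y_N\|_p^2}{\|Y_0\|_p^2}\ge\Big(1+\frac{x^2}{e^2\log T}\Big)^N\ge\exp\Big(\frac{Nx^2}{2e^2\log T}\Big).$$
Thus $Nx^2\le4e^2\log^2T<30\log^2T$, a contradiction. □

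## Appendix B Proofs of the main results

### B.1 Proof of Proposition 1

Fix a mixture with signals $f_i$, and apply Lemma 2 with $\gamma=\varepsilon/3$. By (A.2) and (A.3), outside an event of probability $o(1)$,
$$D=1\ \Longrightarrow\ \sum w_tf(Z_t)\ge(1-\tfrac32\gamma)\zeta^2. \tag{B.1}$$

**Step 1: find a set of candidates whose convex hull is far from zero.** We construct a data-dependent set $I$ of indices such that, outside an event of probability $o(1)$, $D=1$ implies
$$J\in I\quad\text{and}\quad\|g\|\ge(1-\varepsilon)\lambda\ \text{ for all }g\in\mathcal C_I:=\operatorname{conv}\{f_i:i\in I\}. \tag{B.2}$$

Under Assumption 2(a), let
$$I=\Big\{i:\sum w_tf_i(Z_t)\ge(1-2\gamma)\zeta^2\Big\}.$$
Then $J\in I$ by (B.1). Every $g\in\mathcal C_I$ satisfies the same linear inequality, so the Cauchy–Schwarz inequality gives $\sum g(Z_t)^2\ge(1-2\gamma)^2\zeta^2$. Since $\mathcal C_I\subset\mathcal M$, Assumption 2(a) yields (B.2) for large $T$.

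Under Assumption 2(b), write $w_t=W_t(Z_t)$, where the function $W_t$ is bounded by one and is determined by $\Delta_t$ and earlier observations. Given these variables and $J$, $Z_t$ has law $\nu$. Hence $\sum(\|W_t\|^2-w_t^2)$ is a martingale with variance at most $\mathbb E\sum w_t^4\le\zeta^2$, and
$$\sum\|W_t\|^2\le\zeta^2+O_{\mathbb P}(\zeta). \tag{B.3}$$
Similarly,
$$\sum\Big(\int W_tf\,d\nu-w_tf(Z_t)\Big)=O_{\mathbb P}(\zeta).$$
Indeed, the contribution of $f\mathbf 1\{|f|\le1\}$ is a martingale with variance at most $\zeta^2$, and the rest has $L^1$ norm at most $2T\,\mathbb E|f(Z_t)|^r=o(1)$. Let
$$I=\Big\{i:\sum\int W_tf_i\,d\nu\ge(1-2\gamma)\zeta^2\Big\}.$$
Again $J\in I$ by (B.1). For $g\in\mathcal C_I$ we have $(1-2\gamma)\zeta^2\le\|g\|\,(T\sum\|W_t\|^2)^{1/2}$, so (B.3) yields (B.2).

**Step 2: choose a map that works for all candidates.** Let $\mathcal A=\{h\in L^\infty(\nu):0\le h\le1\}$, which is compact and metrizable in the weak* topology. Let $\bar a$ be $a$ rounded to a multiple of $T^{-1/2}$.

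Suppose $D=1$ and $I\ne\emptyset$. For each $g\in\mathcal C_I$, the map $\mathbf 1\{\bar a+g>0\}$ attains $\int(\bar a+g)_+d\nu$. By Lemma 1, there is therefore $\hat h\in\mathcal A$ with
$$\int\hat h\,(\bar a+f_i)\,d\nu\ge\min_{g\in\mathcal C_I}\int(\bar a+g)_+d\nu\quad\text{for all }i\in I.$$
In all other cases, let $\hat h=\mathbf 1\{\bar a\ge0\}$. The choice is measurable because $(D,I,\bar a)$ takes countably many values.

By Assumption 1(iii), every $h\in\mathcal A$ satisfies
$$\Gamma_{P_J}(h)\ge\int h\,(\theta_0+f)\,d\nu-(\theta_0)_+-2KT^{-1/2}.$$
Thus, whenever $D=0$ or (B.2) holds,
$$\Gamma_{P_J}(\hat h)\ge D\cdot V(\theta_0,(1-\varepsilon)\lambda)-2|\bar a-\theta_0|-2KT^{-1/2}.$$
By (A.1), there is a sequence $p_T\to1$ such that, under every mixture, some rule achieves the event in the proposition with probability at least $p_T$.

**Step 3: remove the prior.** Let $\mathcal H$ be the set of Markov kernels from the estimation sample to $\mathcal A$. By domination, $\mathcal H$ is a weak* compact convex subset of the dual of the space of integrable $C(\mathcal A)$-valued functions of the sample. For each $P$ and each value of $D$, the event in the proposition requires $\hat h$ to lie in a closed subset of $\mathcal A$. Its $P$-probability is therefore affine and upper semicontinuous on $\mathcal H$. Apply Lemma 1 to these probabilities minus $p_T$. □

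### B.2 Proof of Proposition 2

The assumptions hold with $r=4$ and case (b). Any rule satisfies $\mathbb E[h_t\Delta_{t+1}]\le\mathbb E(\mu_t)_+$, which gives the bound on the gain.

To construct the test, let $y_t=g(Z_t)(\Delta_{t+1}-c)/(1+\varepsilon)$ and
$$W=\prod\frac{1+y_t+y_t^4}{1+2Kg(Z_t)^4}.$$
Each factor is positive and has conditional mean at most one under the null. Hence $D=\mathbf 1\{W\ge1/\alpha\}$ has level $\alpha$.

Under the stated law, $\sum g(Z_t)^4=o_P(1)$, so the denominator tends to one and $\max_t|y_t|=o_P(1)$. Chebyshev's inequality gives
$$\sum y_t=(1+\varepsilon+o_P(1))\zeta^2,\qquad\sum y_t^2=(1+o_P(1))\zeta^2 .$$
Therefore $\log W=(\tfrac12+\varepsilon+o_P(1))\zeta^2$, which exceeds $\log(1/\alpha)=\zeta^2/2$ with probability tending to one. □

### B.3 Proof of Corollary 1

For part (1), note that $V(\theta_0,x)\ge\ell x/2-2|\theta_0|$. Proposition 1 with $k_T=\zeta^{1/2}$ then gives $\sqrt T\,\Gamma_P(\hat h)\to\infty$ in probability.

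The joint law of the estimation and evaluation samples is within $\beta(n)\le(K/n)^2$, in total variation, of the product of their laws. We may therefore treat them as independent. For a fixed map $h$, both $S_1$ and $S_2$ have mean at least $\sqrt T\,\Gamma_P(h)$. Davydov's inequality bounds the covariance of variables $Y$ and $Y'$ separated by $j$ periods by $8\beta(j)^{1/2}\|Y\|_4\|Y'\|_4$. The variances of $S_1$ and $S_2$ are thus bounded uniformly in $h$, and part (1) follows.

For part (2), choose $k_T\to\infty$ so slowly that $P(S_1>k_T)\to1$ uniformly on $\mathcal P_T$. Under the null, $S_1$ is a martingale with variance at most $(2K)^{1/2}$ plus a term bounded by $K$. The test $\mathbf 1\{S_1>k_T\}$ therefore has level tending to zero. □

### B.4 Proof of Proposition 3

Let $\ell_0=\mathbb E\xi_+>0$. The function $\psi$ is 1-Lipschitz in each argument and is convex and nondecreasing in $x$. It satisfies
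$$\ell_0x-|c|\le\psi(c,x)\le\min\{x,\ x^2/(4|c|)\}. \tag{B.4}$$
Fix $\gamma\in(0,\ell_0/2)$ and a mixture, and write $\hat\theta_t=\mathbb E[\theta\mid\mathcal F_t]$.

**Step 1: a rejection makes the posterior mean large.** Take the weights of Lemma 2 and put $v=\sum w_tZ_t$. Conditioning (A.2) on $\mathcal F_T$ gives
$$\hat\theta_T'v=\sum w_t^2+O_{\mathbb P}(\zeta).$$
By Assumption 3(i), $|v|\le\zeta\sqrt{(1+\delta_T)T}$ with probability tending to one. Hence (A.3) implies
$$\mathbb P\big(D=1,\ |\hat\theta_T|<(1-2\gamma)\lambda\big)=o(1).$$

Let $B=\{|a|\le\lambda/\gamma\}\in\mathcal F_0$ and $M_k=\mathbf 1_B\,\hat\theta_{T+kb}$ for $0\le k\le N=\lfloor n/b\rfloor$. Then $M_k$ is a martingale and $\psi(a,|M_k|)$ is a submartingale. Outside $B$, (B.4) gives $\psi(a,\lambda)\le\gamma\lambda$. Using (A.1), we obtain for every $k$
$$\mathbb E\psi(a,|M_k|)\ge\mathbb E\psi(a,|M_0|)\ge\mathbb E[D\,\psi(\theta_0,\lambda)]-3\gamma\lambda-o(\lambda). \tag{B.5}$$

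**Step 2: choose a date at which the posterior mean moves little.** Since $bR^2\log^2T=o(T)$, Lemma 3 applies with $x=\gamma^2/R$ for large $T$. It gives $k<N$ with
$$R\,\mathbb E|M_{k+1}-M_k|\le\gamma^2(\mathbb E|M_k|+\lambda). \tag{B.6}$$
Put $t=T+(k+1)b$.

**Step 3: bound the gain at that date.** By (A.1) and Assumption 1(iii),
$$\|m_t-a-\hat\theta_t'Z_t\|_1\le CT^{-1/2}=o(\lambda).$$
Let $\varsigma=-1$ if $a\ge0$ and $\varsigma=1$ otherwise. For all real $y$,
$$(a+y)_+=a_++\mathbf 1\{a\ge0\}\,y+(\varsigma y-|a|)_+ .$$
Take $y=\hat\theta_t'Z_t$. The middle term has expectation $\mathbb E[\mathbf 1\{a\ge0\}\theta'Z_t]$, which is at least $-KT^{-1/2}$ by Assumption 3(iii). Therefore
$$\mathbb E(m_t)_+\ge\mathbb E(\theta_0)_++\mathbb E(\varsigma M_{k+1}'Z_t-|a|)_+-o(\lambda). \tag{B.7}$$

By Assumption 3(i), replacing $M_{k+1}$ by $M_k$ in (B.7) costs at most $R\,\mathbb E|M_{k+1}-M_k|+2/T$. The variables $a$ and $M_k$ are $\mathcal G_{t-b}$-measurable, so Assumption 3(ii) applies under each $P_J$. Together with (B.6), this gives, once $\delta_T\le\gamma^2$,
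$$\mathbb E(\varsigma M_{k+1}'Z_t-|a|)_+\ge\mathbb E\psi(a,|M_k|)-2\gamma^2\,\mathbb E|M_k|-\gamma^2\lambda-3/T .$$
By (B.4) and the definition of $B$, $\ell_0|M_k|\le\psi(a,|M_k|)+\lambda/\gamma$. The right side is therefore at least
$$(1-2\gamma^2/\ell_0)\,\mathbb E\psi(a,|M_k|)-(2\gamma/\ell_0+\gamma^2)\lambda-3/T.$$
Combining this with (B.5) and (B.7),
$$\mathbb E(m_t)_+\ge\mathbb E(\theta_0)_++\mathbb E[D\,\psi(\theta_0,\lambda)]-C_0\gamma\lambda-o(\lambda), \tag{B.8}$$
where $C_0$ depends only on $\ell_0$. Choose $\gamma$ so that $C_0\gamma<\varepsilon/2$.

**Step 4: remove the prior.** The $\sigma$-field $\mathcal F_t$ involves at most $T+2n$ observations. Consider the rolling rule with this window that selects forecast 2 when the conditional mean of the next loss differential under $\mathbb P$ is positive. By stationarity and Jensen's inequality, it satisfies $\mathbb E[h_t\Delta_{t+1}]\ge\mathbb E(m_t)_+$.

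Assumption 1(iii) gives $|\mathbb E_P\Delta_{t+1}-\theta_0|\le2KT^{-1/2}=o(\lambda)$. Hence, for large $T$, (B.8) shows that every finite convex combination of the functions
$$U_P(h)=\mathbb E_P[h_t\Delta_{t+1}]-(\mathbb E_P\Delta_{t+1})_+-P(D=1)\,\psi(\theta_0,\lambda)+\varepsilon\lambda$$
is nonnegative at some rolling rule. By domination, the rolling rules form a weak* compact convex subset of $L^\infty$, on which each $U_P$ is affine and continuous. Lemma 1 completes the proof. □

### B.5 Proof of Proposition 4

**Part (1).** If $q=0$, case (b) holds. For general $q$, each $x_t$ appears at most twice among the instruments. Given the delays, $\sum Z_tZ_t'$ is thus the sum of two Wishart matrices whose degrees of freedom $T_1$ and $T_2$ add up to $T$. The largest eigenvalue of each is at most $(\sqrt{T_j}+\sqrt d+y)^2$ with probability at least $1-e^{-y^2/2}$ (Davidson and Szarek (2001), Theorem II.13). Taking $y=T^{1/4}$ shows that case (a) holds when $d/T\to0$.

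**Part (2).** Set
$$q=\max\{(T/d)^{1/2},\,1/\log T\},\qquad\rho^2=q^{-3/4}T^{-1/2},\qquad\Theta_T=\{\theta:\rho^2/2\le|\theta|^2\le2\rho^2\}.$$
Since $\rho\le T^{-1/4}(\log T)^{3/8}$, Assumption 1 holds for large $T$ with $K=3$ and $r=8$. The law with $\theta=0$ dominates the family.

**Step 1: construct the test.** Let $v_0=0$ and $v_t=\mathbf 1\{Z_t=Z_{t-1}\}\operatorname{sign}(\Delta_t)$ for $t\ge1$. Let $\bar\Delta$ be the mean of $\Delta_1,\dots,\Delta_T$. Reject when
$$\sum v_t^2\le2qT\quad\text{and}\quad S:=\sum v_t(\Delta_{t+1}-\bar\Delta)\ge q^{-1/8}\sqrt{qT}.$$
On the first of these events, $v_t$ equals the adapted weight $\tilde v_t=v_t\mathbf 1\{\sum_{j\le t}v_j^2\le2qT\}$. Under a null law with constant $c$, the variable
$$\sum\tilde v_t(\Delta_{t+1}-c)-(\bar\Delta-c)\sum\tilde v_t$$
has second moment at most $CqT$. The level is therefore at most $Cq^{1/4}\to0$.

Under (5.1), almost surely, $Z_t=Z_{t-1}$ exactly when $s_t=1$ and $s_{t-1}=0$. For $t\ge1$, the variables $v_t\Delta_{t+1}$ are 1-dependent, have second moments $O(q)$, and have mean
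$$q(1-q)\sqrt{2/\pi}\;|\theta|^2/\sqrt{1+|\theta|^2}.$$
Also, $\sum v_t^2\le2qT$ with probability tending to one, and $\bar\Delta=O_P(T^{-1/2})$. Hence, for a constant $c_1>0$ and uniformly on $\Theta_T$,
$$S\ge c_1q^{-1/4}\sqrt{qT}-O_P(\sqrt{qT}).$$
The power therefore tends to one.

**Step 2: bound the gain under a Gaussian prior.** Let $\theta\sim N(0,\rho^2I_d/d)$. Give the forecaster all the delays, the instruments $Z_{t-m},\dots,Z_t$ and the last $m$ loss differentials. The posterior of $\theta$ is Gaussian, with some mean $\hat\theta$ and precision
$$\Lambda=(d/\rho^2)I_d+\sum_{j=1}^mZ_{t-j}Z_{t-j}' .$$
Given the delays, $Z_t$ is independent of each $Z_{t-j}$, except that it may equal $Z_{t-1}$ when $s_t=1$. Hence
$$\mathbb E[Z_t'\Lambda Z_t\mid s_t]\le d^2/\rho^2+md+3d^2s_t .$$
By the law of total variance and the Cauchy–Schwarz inequality,
$$\mathbb E[(\hat\theta'Z_t)^2\mid s_t]=\rho^2-\mathbb E[Z_t'\Lambda^{-1}Z_t\mid s_t]\le\rho^2-\frac{d^2}{\mathbb E[Z_t'\Lambda Z_t\mid s_t]}\le\rho^4\Big(\frac md+3s_t\Big). \tag{B.9}$$
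Every rolling rule therefore satisfies
$$\mathbb E[h_t\Delta_{t+1}]\le\mathbb E|\hat\theta'Z_t|\le\rho^2\big(\sqrt{m/d}+2q\big)=O(q^{1/4}T^{-1/2}).$$

For a rotation map, $\Gamma_\theta(h)=\theta'\int z\,h(z)\,d\nu(z)$, and the integral has norm at most one. The case $s_t=0$ of (B.9) gives $\mathbb E|\hat\theta|^2\le\rho^4m/d$. The posterior covariance is at most $\rho^2I_d/d$, so
$$\mathbb E|\Gamma_\theta(\hat h)|\le\rho^2\sqrt{m/d}+\rho/\sqrt d=o(T^{-1/2}).$$

**Step 3: restrict the prior to $\Theta_T$.** By Chebyshev's inequality, the prior mass outside $\Theta_T$ is at most $8/d$. Every gain is bounded in absolute value by $|\theta|$, so this set contributes at most $\rho\sqrt{8/d}=o(T^{-1/2})$ to either expectation. The averages over $\Theta_T$, and hence the infima, are at most $o(T^{-1/2})$. □
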